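# Top-k Canonical Correlation Analysis at the Optimal Global Rate with Shifted AppGrad

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Lu and Foster (2015) introduced *AppGrad*, a first order scheme for Canonical Correlation Analysis (CCA). They proved that, from a nearby start, it finds the leading canonical pair in $O(\kappa\gamma^{-2}\log(1/\epsilon))$ iterations, where $\kappa$ is the condition number and $\gamma$ the relative eigengap. The best later bounds for batch methods are global and equal $\sqrt{\kappa/\gamma}$ times a product of logarithms. We show that *AppGrad* itself is not globally convergent. We then give a shifted scheme that finds the top $k$ canonical subspaces from a random start, with $O(k(p_1+p_2))$ memory, in a number of iterations equal to $O(\sqrt\chi)$ times a single logarithm. The parameter $\chi$ never exceeds $\kappa/\gamma$ and can be as small as $O(\kappa+1/\gamma)$. A matching lower bound shows that, in high dimension, the worst case number of covariance-vector products is optimal up to a constant factor. The proof rests on a hidden convexity of rank-$k$ CCA.

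## 1. Introduction

### 1.1 Background

CCA (Hotelling, 1936) looks for the most correlated linear features of two views of the same samples. Let $X\in\mathbb R^{n\times p_1}$ and $Y\in\mathbb R^{n\times p_2}$ have full column rank, and put $p=p_1+p_2$. Write $S_x=X^\top X/n$, $S_y=Y^\top Y/n$ and $S_{xy}=S_{yx}^\top=X^\top Y/n$. We rescale the views so that $\kappa^{-1}I\preceq S_x,S_y\preceq I$.

**Definition 1.1.** The canonical bases are square matrices $\Phi=(\phi_1,\dots,\phi_{p_1})$ and $\Psi=(\psi_1,\dots,\psi_{p_2})$ with
$$\Phi^\top S_x\Phi=I,\qquad \Psi^\top S_y\Psi=I,\qquad \Phi^\top S_{xy}\Psi=\bar\Lambda ,$$
where $\bar\Lambda$ is rectangular diagonal with entries $\lambda_1\ge\lambda_2\ge\dots\ge0$. We set $\lambda_i=0$ for $i>\min(p_1,p_2)$. The error of $U\in\mathbb R^{p_1\times k}$, $V\in\mathbb R^{p_2\times k}$ is
$$\mathrm{err}(U,V)=\sum_{i\le k}\Big(\mathrm{dist}_x^2(\phi_i,\mathrm{span}\,U)+\mathrm{dist}_y^2(\psi_i,\mathrm{span}\,V)\Big),$$
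with distances taken in the norms $\|u\|_x=(u^\top S_xu)^{1/2}$ and $\|v\|_y=(v^\top S_yv)^{1/2}$.

For full rank $U,V$, the error is the sum of the squared sines of the principal angles in both views. We measure cost in **block products**, that is, multiplications of $S_x$, $S_y$, $S_{xy}$ or $S_{yx}$ by a matrix with $k$ columns. Arithmetic is exact. One iteration of *AppGrad* (Ma, Lu and Foster, 2015, Algorithms 3 and 4) takes four block products:
$$
\begin{aligned}
U^+&=U-\eta\big(S_xU-S_{xy}V(V^\top S_yV)^{-1/2}\big),\\
V^+&=V-\eta\big(S_yV-S_{yx}U(U^\top S_xU)^{-1/2}\big).
\end{aligned}\tag{1}
$$
Their Theorem 2.1 proves linear convergence of (1), with two restrictions.

- It covers only $k=1$, and only starts in a neighborhood of the solution that shrinks with the gap $\gamma=1-\lambda_2/\lambda_1$.
- Its step size is at most $\gamma/6$, and its contraction factor is at best $1-\gamma^2/(6\kappa)$.

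Does (1) converge from a random start? And what is the best global rate that any method with the same cost per iteration can achieve?

### 1.2 Related Work

Ge et al. (2016) and Wang et al. (2016) obtained global convergence by solving a sequence of least squares problems to sufficient accuracy. For general $k$, the method of Ge et al. uses $\tilde O(\sqrt\kappa/\gamma)$ block products. Allen-Zhu and Li (2017) reduced this to the equivalent of $\tilde O(\sqrt{\kappa/\gamma})$ by shift-and-invert and deflation.

Mai and Johansson (2019) reached the same order with momentum; see also Xu and Li (2019). For $k=1$, initial angle $\theta_0$, optimally tuned momentum and an accelerated inner solver, Theorem 1 of Mai and Johansson gives
$$O\Big(\sqrt{\kappa/\gamma}\,\Big[\log(\tan\theta_0)\log\frac1{\gamma\cos^2\theta_0}+\log\frac1\gamma\log\frac1\epsilon\Big]\Big).$$
The logarithms multiply because each inner solve must be accurate on the scale of the gap. Aguié, Even and Massoulié (2026) show that the accelerated power method needs such accuracy under adversarial errors. Several of these papers also give bounds for solvers that sample rows of the data. That is a different access model, which we do not treat.

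Our tools have several precedents.

- Golub and Ye (2002) run a Krylov method on a shifted pencil. Their local single-vector rate depends on the spectral gap of the shifted matrix, which is the role $\chi$ plays here. Quillen and Ye (2010) give a block version.
- Trace minimization over subspaces on which an indefinite form is positive is due to Kovač-Striko and Veselić (1995). Kressner, Miloloža Pandur and Shao (2014) use it algorithmically.
- Other forms of convexity in eigenproblems are studied by Alimisis and Vandereycken (2022) and Shao, Chen and Bai (2024).
- We also use the classical symmetric Gauss–Seidel splitting, Chebyshev filtering of a Gaussian block (see Musco and Musco, 2015), and successive refinement of a shift (see Garber et al., 2016).

### 1.3 Main Contribution

Our main result, Theorem 2.1, is that *Shifted AppGrad* reaches error $\epsilon$ with probability $1-\delta$, for every $k$ and from a random start, in
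$$O\Big(\sqrt\chi\,\log\frac{p\chi\lambda_1}{\epsilon\delta\lambda_k}\Big)\ \text{ block products},\qquad \chi\le\kappa/\gamma .$$
This improves the earlier bounds in two ways. *First*, the product of logarithms becomes one logarithm, and Theorem 3.1 shows that the resulting worst case bound is tight. *Second*, when the strongly correlated directions are well conditioned, $\sqrt{\kappa/\gamma}$ becomes $\sqrt\kappa+1/\sqrt\gamma$, a polynomial gain. For the unmodified iteration (1), we prove a local rate for every $k$ that is linear in the gap, and we show that global convergence fails.

Section 2 develops the algorithm, Section 3 states the lower bound, and Section 4 concludes. The longer proofs are in the supplementary material.

## 2. Algorithm

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\Phi_k,\Psi_k$ for the first $k$ canonical vectors, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$, and $T_l$ for the Chebyshev polynomial of degree $l$.

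**Assumption 2.1.** We have $\lambda_k>0$ and $\lambda_{k+1}\le(1-\gamma)\lambda_k$ for some $\gamma\in(0,1]$. With $g_i=\max\{\gamma,\,1-\lambda_i/\lambda_k\}$,
$$\sum_{i\le p_1}\frac{\phi_i\phi_i^\top}{g_i}\preceq\chi I,\qquad \sum_{i\le p_2}\frac{\psi_i\psi_i^\top}{g_i}\preceq\chi I .$$

Since $\sum_i\phi_i\phi_i^\top=S_x^{-1}$ and $\sum_i\psi_i\psi_i^\top=S_y^{-1}$, **the value $\chi=\kappa/\gamma$ is always admissible**. The two inequalities are equivalent to
$$\|\Phi a\|^2\le\chi\sum_ig_ia_i^2,\qquad\|\Psi b\|^2\le\chi\sum_ig_ib_i^2\qquad\text{for all }a,b.\tag2$$
They imply $S_x,S_y\succeq\chi^{-1}I$, and also $\gamma\chi\ge\|\phi_1\|^2\ge1$.

### 2.1 The Original Iteration

Near the solution, *AppGrad* is faster than its original analysis shows. Let $\|E\|_\Lambda^2=\mathrm{tr}(E^\top E\Lambda)$, and for the iterates of (1) define
$$e_t=\min_{Q^\top Q=I_k}\ \|U^tQ-\Phi_k\Lambda\|_\Lambda^2+\|V^tQ-\Psi_k\Lambda\|_\Lambda^2 .$$

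**Proposition 2.1.** *Under Assumption 2.1, fix $\eta\in(0,1/2]$. If $e_0$ is sufficiently small, then $e_t\le(1-\eta/\chi)^te_0$ for all $t$.*

We do not quantify this neighborhood. Some restriction on the start is necessary.

**Proposition 2.2.** *For every $\eta\in(0,1)$ there is an instance with $p_1=p_2=2$, $k=1$ and $\lambda_1>\lambda_2=0$ on which (1) has an attracting orbit of period two. On this orbit the two features are negatively correlated, $U$ is not parallel to $\phi_1$, and $V$ is not parallel to $\psi_1$. A Gaussian start normalized to $\|U^0\|_x=\|V^0\|_y=1$ converges to this orbit with positive probability.*

### 2.2 An Optimization Perspective

Replace both normalizing factors in (1) by one scalar $1/\mu$. The update direction is then half the gradient of the quadratic form $\frac2\mu u^\top S_{xy}v-\|u\|_x^2-\|v\|_y^2$. We use the Gauss–Seidel coordinates
$$z=(u,w)\in\mathbb R^p,\qquad v=w+S_{yx}u/\mu ,$$
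and define symmetric matrices $H=H_\mu$ and $B$ by
$$z^\top Hz=\tfrac2\mu u^\top S_{xy}v-\|u\|_x^2-\|v\|_y^2,\qquad z^\top Bz=\|u\|_x^2 .\tag3$$
Explicitly, $Hz=(S_{xy}(v+r)/\mu-S_xu,\ r)$ with $r=S_{yx}u/\mu-S_yv$. Applying $H$ to $k$ vectors therefore takes four block products, as (1) does.

To diagonalize (3), write $u=\Phi a$, $\bar v=\Psi\bar\Lambda^\top a/\mu$ and $y=v-\bar v$. Then $S_{yx}u/\mu=S_y\bar v$, the map $z\mapsto(a,y)$ is a linear bijection, and
$$z^\top Hz=\sum_ih_ia_i^2-\|y\|_y^2,\qquad h_i=\frac{\lambda_i^2}{\mu^2}-1,\qquad w=y+(I-S_y)\bar v .\tag4$$

**Lemma 2.1.** *Under Assumption 2.1:*

*(a) $H\succeq-I$, and $H$ has exactly $\#\{i:\lambda_i>\mu\}$ positive eigenvalues.*

*(b) If $\mu\le(1-\xi)\lambda_k$ with $\xi>0$, the $k$ largest eigenvalues of $H$ are at least $\xi/(\gamma\chi)$.*

*(c) If $(1-\gamma/2)\lambda_k\le\mu<\lambda_k$, the other $p-k$ eigenvalues are at most $-1/(6\chi)$.*

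*Proof.* (a) Expand $\|w\|^2=\|v-S_{yx}u/\mu\|^2$. The cross terms cancel, leaving
$$\|z\|^2+z^\top Hz=u^\top(I-S_x)u+v^\top(I-S_y)v+\|S_{yx}u/\mu\|^2\ge0 .$$
The count follows from (4) and Sylvester's law of inertia.

(b) Consider the $k$ dimensional subspace where $y=0$ and $a_i=0$ for $i>k$. There (2) and (4) give
$$\|z\|^2\le\|u\|^2+\|\bar v\|^2\le\gamma\chi\sum_{i\le k}(1+\lambda_i^2/\mu^2)a_i^2 .$$
For $\rho=\mu/\lambda_i\le1-\xi$ we have $h_i/(1+\lambda_i^2/\mu^2)=(1-\rho^2)/(1+\rho^2)\ge1-\rho\ge\xi$. Apply the Courant–Fischer theorem.

(c) For $i>k$ we have $-h_i\ge1-\lambda_i/\mu\ge(\mu-\lambda_i)/\lambda_k\ge g_i-\gamma/2\ge g_i/2$. On the subspace $a_1=\dots=a_k=0$,
$$\|z\|^2\le\|u\|^2+2\|\bar v\|^2+2\|y\|^2\le3\chi\sum_{i>k}g_ia_i^2+2\chi\|y\|_y^2\le-6\chi\,z^\top Hz .$$
Apply Courant–Fischer again. ∎

For the rest of this subsection, fix $\mu$ as in (c). Call $Z\in\mathbb R^{p\times k}$ **positive** if $Z^\top HZ\succ0$, and for positive $Z$ define
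$$F(Z)=\mathrm{tr}\big[(Z^\top HZ)^{-1}Z^\top BZ\big],\qquad F_*=\sum_{i\le k}1/h_i .$$
Let $U$ and $V$ collect the vectors $u$ and $v$ of the columns of $Z$. Both $F(Z)$ and $\mathrm{err}(U,V)$ depend only on the span of $Z$.

**Lemma 2.2.** *The minimum of $F$ is $F_*$, and every positive $Z$ satisfies*
$$\mathrm{err}(U,V)\le2(\lambda_1/\mu)^2\,(F(Z)-F_*).$$

*Proof.* Take $Z^\top HZ=I$. Collect the coordinates $a$ of its columns into $A_1$ (the first $k$ rows) and $A_2$ (the other rows), and the vectors $y$ into $R$. Put $h_+=\mathrm{diag}(h_1,\dots,h_k)$ and $C=h_+^{1/2}A_1$. By (4), $C^\top C\succeq I+R^\top S_yR$. As $C$ is square, $CC^\top\succeq I$, and
$$F(Z)-F_*=\mathrm{tr}\big[h_+^{-1}(CC^\top-I)\big]+\|A_2\|_F^2\ \ge\ \frac{\mathrm{tr}(R^\top S_yR)}{h_1}+\|A_2\|_F^2 .$$
If $A_2=0$ and $R=0$, then $C$ is orthogonal and $F(Z)=F_*$.

The columns of $UA_1^{-1}$ differ from those of $\Phi_k$ by total squared $x$-norm $\|A_2A_1^{-1}\|_F^2\le h_1\|A_2\|_F^2$. Next, $V=\Psi_k(\Lambda A_1/\mu)+V'$, where
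$$\mathrm{tr}(V'^\top S_yV')\le2\|A_2\|_F^2+2\,\mathrm{tr}(R^\top S_yR).$$
The matrix $\Lambda A_1/\mu=(I+h_+^{-1})^{1/2}C$ has all singular values at least one. Comparing $V(\Lambda A_1/\mu)^{-1}$ with $\Psi_k$, we obtain
$$\mathrm{err}(U,V)\le(h_1+2)\|A_2\|_F^2+2\,\mathrm{tr}(R^\top S_yR)\le2(h_1+1)(F(Z)-F_*).\qquad∎$$

Call $Z$ **normalized** if $Z^\top HZ=I$ and $Z^\top BZ=M=\mathrm{diag}(m_1,\dots,m_k)$. Any positive $Z$ can be normalized by a $k\times k$ change of basis. Each $m_j$ is positive, because $z^\top Hz>0$ forces $u\ne0$. For normalized $Z$, let
$$\mathcal T=\{d\in\mathbb R^p:Z^\top Hd=0\}.$$
Then $\mathbb R^p=\mathrm{span}\,Z\oplus\mathcal T$, and $H$ is negative definite on $\mathcal T$ by the law of inertia. Write $\langle A,A'\rangle_B=\mathrm{tr}(A^\top BA')$, with seminorm $\|\cdot\|_B$. For $D\in\mathbb R^{p\times k}$ with columns in $\mathcal T$, set
$$\Sigma=-D^\top HD\succeq0,\qquad \ell(D)=2\langle Z,D\rangle_B,\qquad q(D)=\mathrm{tr}(M\Sigma)+\|D\|_B^2 .$$

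In the variable $D$ the problem is convex. Indeed, on the convex set $\{\Sigma\prec I\}$,
$$F(Z+D)=\max_A\ 2\langle A,Z+D\rangle_B-\mathrm{tr}[(I-\Sigma)A^\top BA]$$
is a maximum of convex functions of $D$. The next lemma is the quantitative form we need. Its constants do not depend on $k$, on the spectrum, or on how far $Z$ is from the solution.

**Lemma 2.3.** *Let $Z$ be normalized.*

*(a) For every $D$ with columns in $\mathcal T$, the matrix $Z^+=Z(I+\Sigma)^{1/2}+D$ is positive and*
$$F(Z^+)\le F(Z)+\ell(D)+2q(D).$$

*(b) Over such $D$, $\ \min_D\{\ell(D)+2q(D)\}\le-\frac16(F(Z)-F_*)$.*

*Proof.* (a) We have $Z^{+\top}HZ^+=(I+\Sigma)-\Sigma=I$. With $S=(I+\Sigma)^{1/2}-I$,
$$F(Z^+)=\|Z^+\|_B^2=F(Z)+\ell(D)+q(D)+2\langle ZS,D\rangle_B .$$
Since $S^2\preceq\Sigma$, the last term is at most $\mathrm{tr}(MS^2)+\|D\|_B^2\le q(D)$.

(b) The span of a minimizer of $F$ meets $\mathcal T$ only in $0$. It therefore has a basis $Z+D$ with the columns of $D$ in $\mathcal T$, and $(Z+D)^\top H(Z+D)=I-\Sigma\succ0$. Write $Z+D=Z(I-\Sigma)+E$, where $E=D+Z\Sigma$. Then
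$$
\begin{aligned}
F_*&=\mathrm{tr}[M(I-\Sigma)]+2\langle Z,E\rangle_B+\mathrm{tr}[(I-\Sigma)^{-1}E^\top BE]\\
&\ge F(Z)+\ell(D)+\mathrm{tr}(M\Sigma)+\|E\|_B^2 .
\end{aligned}
$$
Because $\Sigma^2\preceq\Sigma$, we have $\|D\|_B^2\le2\|E\|_B^2+2\,\mathrm{tr}(M\Sigma)$. Hence $q(D)\le3(\mathrm{tr}(M\Sigma)+\|E\|_B^2)$, and so $\ell(D)+q(D)/3\le F_*-F(Z)$. Finally,
$$\ell(D/6)+2q(D/6)=\tfrac16\big(\ell(D)+q(D)/3\big).\qquad∎$$

The model separates over the columns $z_j$ of $Z$ and $d_j$ of $D$:
$$\ell(D)+2q(D)=2\sum_{j\le k}f_j(d_j),\qquad f_j(d)=z_j^\top Bd+d^\top(B-m_jH)d .\tag5$$
It is enough to minimize each $f_j$ to *constant* relative accuracy. This is what removes the extra logarithms. The next lemma bounds the cost of doing so.

**Lemma 2.4.** *Let $J=\mathrm{diag}(I_{p_1},0)$ and $N_j=J+m_j(I+ZZ^\top)^{-1}$. As quadratic forms on $\mathcal T$,*
$$(6\chi)^{-1}N_j\preceq B-m_jH\preceq N_j .$$
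*Given $HZ$, the $k$ linear systems with the forms $N_1,\dots,N_k$ on $\mathcal T$ can be solved with $O(pk^2)$ operations and $O(pk)$ memory in total.*

*Proof.* We have $\chi^{-1}J\preceq B\preceq J$. For $d\in\mathcal T$ and every $c\in\mathbb R^k$,
$$-d^\top Hd=\|c\|^2-(d+Zc)^\top H(d+Zc).$$
Also, $\min_c\{\|c\|^2+\|d+Zc\|^2\}=d^\top(I+ZZ^\top)^{-1}d$. Taking the minimizing $c$ and using $H\succeq-I$ gives the upper bound. The negative eigenspace of $H$ is a complement of $\mathrm{span}\,Z$, so we may instead choose $c$ with $d+Zc$ in that eigenspace. Lemma 2.1(c) then gives the lower bound.

Let $\mathcal E$ be spanned by the columns of $Z$, $HZ$, $JZ$ and $JHZ$. It is invariant under $J$ and $ZZ^\top$, so every $N_j$ is block diagonal for the splitting $\mathcal T=\mathcal E^\perp\oplus(\mathcal E\cap\mathcal T)$. On $\mathcal E^\perp$, $N_j$ acts as the diagonal matrix $J+m_jI$. The other block has dimension at most $3k$. There, one simultaneous diagonalization of the forms $J$ and $(I+ZZ^\top)^{-1}$ serves all $j$. ∎

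### 2.3 *Shifted AppGrad* Scheme

It remains to find a shift inside the gap and one positive matrix. By Lemma 2.1(a), a positive matrix certifies $\mu<\lambda_k$, so we can search for both together.

> **Algorithm 1: Initialization**
>
> **Input:** $k,\gamma,\chi$ and a failure probability $\delta$. Set $\Gamma=26\chi p^2/\delta$. Each $G$ below is a fresh standard Gaussian matrix with $k$ columns.
>
> $\mathrm{Filter}(\mu,\xi)$ returns $T_l(I+2H_\mu)G$, where $\alpha=\xi/(\gamma\chi)$ and $l=\lceil\alpha^{-1/2}\log(4\Gamma^2/\sqrt\alpha)\rceil$.
>
> 1. With $r=\lceil\sqrt\chi\rceil$, define the polynomial $\pi$ by $1-x\pi(x)=T_r(1+1/\chi-x)/T_r(1+1/\chi)$. Put $P_x=\pi(S_x)$, $P_y=\pi(S_y)$ and $l_0=\lceil\log_2(2\chi\Gamma)\rceil$. Compute
> $$\hat\lambda=\lambda_{\min}\big(G^\top(P_xS_{xy}P_yS_{yx})^{l_0}P_xG\big)^{1/(2l_0)},$$
> and set $a=\hat\lambda/3$, $b=4\hat\lambda$.
> 2. While $b-a>\gamma a/4$: set $\mu=(2a+b)/3$, $\mu'=(a+2b)/3$ and $Z=\mathrm{Filter}(\mu,1-\mu/\mu')$. If $Z^\top H_\mu Z\succ0$, set $a=\mu$. Otherwise set $b=\mu'$.
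>
> **Output:** $\mu=(1-\gamma/4)a$ and $Z^0=\mathrm{Filter}(\mu,\gamma/4)$.

All matrix polynomials are applied to blocks by three-term recurrences and are never formed.

> **Algorithm 2: CCA via Shifted AppGrad**
>
> **Input:** $(\mu,Z^0)$ from Algorithm 1 and an integer $s\ge1$.
>
> For $t=0,1,\dots$:
>
> 1. Normalize $Z^t$.
> 2. For all $j\le k$ in parallel, take $s$ conjugate gradient steps on $f_j$ over $\mathcal T$, starting at $0$, with preconditioner $N_j$. Collect the results in $D$.
> 3. Set $Z^{t+1}=Z^t(I-D^\top HD)^{1/2}+D$.
>
> **Output:** the matrices $U^t,V^t$ of $Z^t$.

**Theorem 2.1.** *Let Assumption 2.1 hold and let $\delta\in(0,1/2]$. Algorithm 1 uses $O(\sqrt\chi\log(p\chi/\delta))$ block products, and each round of Algorithm 2 uses $O(s)$. With probability at least $1-\delta$, for all $t\ge0$,*
$$\mathrm{err}(U^t,V^t)\le64k\chi\Big(\frac{\lambda_1}{\lambda_k}\Big)^2\Big(1-\frac{s^2}{6(s^2+3\chi)}\Big)^t .$$
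*In particular, with $s=\lceil\sqrt{3\chi}\rceil$, error $\epsilon\in(0,1)$ is reached after*
$$O\Big(\sqrt\chi\,\log\frac{p\chi\lambda_1}{\epsilon\delta\lambda_k}\Big)$$
*block products in total. The memory is $O(pk)$, the remaining arithmetic is $O(pk^2)$ per block product, and all implied constants are universal.*

**Remark 2.1.** Suppose the canonical vectors with $\lambda_i>\lambda_k/2$ form, in each view, a matrix of spectral norm at most $\varrho$. All other indices have $g_i\ge1/2$, so $\chi=\varrho^2/\gamma+2\kappa$ is admissible. For example, let $\varrho=O(1)$ and $\kappa=1/\gamma=N$. The factor in front of the logarithm is then $N^3$ in the theorem of Ma, Lu and Foster, $N$ in the accelerated bounds of Section 1.2, and $\sqrt N$ here.

This gain does not require knowing $\chi$. Let $\mathrm{TCC}(U,V)$ be the sum of the canonical correlations between $XU$ and $YV$. It costs three block products to compute.

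**Corollary 2.1.** *Fix $t$. For $\hat\chi=4^j/\gamma$, $j=0,1,\dots$, run Algorithm 1 with $\hat\chi$ and then $t$ rounds of Algorithm 2 with $s=\lceil\sqrt{3\hat\chi}\rceil$. Discard runs in which a step is undefined, and keep the output with the largest TCC so far. Let $\chi$ be admissible. With probability at least $1-\delta$, at all times after $O(\sqrt\chi\,(t+\log(p\chi/\delta)))$ block products, the kept output has error at most*
$$46\,k\sqrt\chi\,\gamma^{-1}(\lambda_1/\lambda_k)^2(11/12)^{t/2}.$$

## 3. Lower Bound

Ge et al. (2016) gave evidence, through a reduction from linear systems, that the factor $\sqrt\kappa$ is needed. A reduction from the PCA lower bound of Simchowitz, El Alaoui and Recht (2018) shows that the factors $k$, $\sqrt\kappa$, $1/\sqrt\gamma$ and $\log p$ are needed simultaneously.

**Theorem 3.1.** *There are universal constants $c,C>0$ with the following property. Let $\kappa\ge2$, $\gamma\le1/48$ and $p_1=p_2\ge(k\kappa/\gamma)^C$. Consider a randomized algorithm that sees the data only through adaptively chosen products of $S_x,S_y,S_{xy},S_{yx}$ with vectors. Suppose it achieves $\mathrm{err}\le1/2$ with probability at least $1/2$ on every instance with*
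$$\kappa^{-1}I\preceq S_x,S_y\preceq I,\qquad\lambda_{k+1}\le(1-\gamma)\lambda_k,\qquad0<\lambda_1\le2\lambda_k .$$
*Then in the worst case it uses at least $c\,k\sqrt{\kappa/\gamma}\,\log p$ products.*

A block product is $k$ vector products. On this class, Theorems 2.1 and 3.1 therefore determine the complexity to be
$$\Theta\big(k\sqrt{\kappa/\gamma}\,\log p\big)\qquad\text{for every target error }p^{-O(1)}\le\epsilon\le1/2 .$$

## 4. Conclusions and Future Work

*AppGrad* converges locally for every rank, at a rate linear in the gap, but it can cycle from a random start. Replacing its normalizers by a shift inside the gap makes the problem convex. This gives a global algorithm with the same memory and the optimal worst case number of covariance products.

The algorithm still needs a lower bound $\gamma$ on the gap, and we have not studied rounding errors or run experiments. Removing the need for $\gamma$ at constant overhead, and finding a minibatch form of Lemma 2.3, remain open.

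## References

- Aguié, P., Even, M., Massoulié, L. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
- Alimisis, F., Vandereycken, B. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.
- Allen-Zhu, Z., Li, Y. Doubly accelerated methods for faster CCA and generalized eigendecomposition. ICML, 2017.
- Garber, D., Hazan, E., Jin, C., Kakade, S., Musco, C., Netrapalli, P., Sidford, A. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.
- Ge, R., Jin, C., Kakade, S., Netrapalli, P., Sidford, A. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. ICML, 2016.
- Golub, G., Ye, Q. An inverse free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems. SIAM J. Sci. Comput., 2002.
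- Hotelling, H. Relations between two sets of variates. Biometrika, 1936.
- Kovač-Striko, J., Veselić, K. Trace minimization and definiteness of symmetric pencils. Linear Algebra Appl., 1995.
- Kressner, D., Miloloža Pandur, M., Shao, M. An indefinite variant of LOBPCG for definite matrix pencils. Numer. Algorithms, 2014.
- Ledoux, M., Rider, B. Small deviations for beta ensembles. Electron. J. Probab., 2010.
- Ma, Z., Lu, Y., Foster, D. Finding linear structure in large datasets with scalable canonical correlation analysis. ICML, 2015.
- Mai, V., Johansson, M. Noisy accelerated power method for eigenproblems with applications. arXiv:1903.08742, 2019.
- Musco, C., Musco, C. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NIPS, 2015.
- Quillen, P., Ye, Q. A block inverse-free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems. J. Comput. Appl. Math., 2010.
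- Shao, N., Chen, W., Bai, Z. EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity. arXiv:2401.11786, 2024.
- Simchowitz, M., El Alaoui, A., Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018. arXiv:1804.01221.
- Wang, W., Wang, J., Garber, D., Srebro, N. Efficient globally convergent stochastic optimization for canonical correlation analysis. NIPS, 2016.
- Xu, Z., Li, P. Towards practical alternating least-squares for CCA. NeurIPS, 2019.

# Supplementary Material

## 5. Proofs

### 5.1 Preliminaries

We use the standard facts that $|T_l|\le1$ on $[-1,1]$, that $T_l$ increases on $[1,\infty)$, and that
$$T_l(1+x)\ge1+l^2x\quad(x\ge0),\qquad T_l(1+2\alpha)\ge\tfrac12(1+2\sqrt\alpha)^l\ge\tfrac12e^{l\sqrt\alpha}\quad(0\le\alpha\le1).\tag6$$

Each Gaussian matrix $G$ in Algorithm 1 is paired with a symmetric matrix that is fixed before $G$ is drawn. This is $A=(P_xS_{xy}P_yS_{yx})^{l_0}P_x$ in step 1 and $H_\mu$ in Filter. Let $G_1$ be the $k\times k$ matrix of coordinates of $G$ along $k$ leading orthonormal eigenvectors of that matrix. Call the draw **good** if $\|G\|\le\Gamma$ and $\sigma_{\min}(G_1)\ge1/\Gamma$.

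**Lemma 5.1.** *Conditionally on the past, a draw is good with probability at least $1-\delta/(13\chi)$.*

*Proof.* Markov's inequality for $\|G\|_F^2$ gives $\Pr(\|G\|>\Gamma)\le pk/\Gamma^2$. If $\sigma_{\min}(G_1)<1/\Gamma$, some column of $G_1$ is within $\sqrt k/\Gamma$ of the span of the others. Each such distance is distributed as $|N(0,1)|$, so this has probability at most $k^{3/2}/\Gamma$. The sum of the two bounds is at most $2p^2/\Gamma=\delta/(13\chi)$. ∎

**Lemma 5.2.** *If $\mu\le(1-\xi)\lambda_k$ and the draw is good, then $Z=\mathrm{Filter}(\mu,\xi)$ satisfies $Z^\top H_\mu Z\succ0$. If also $\mu>\lambda_{k+1}$, then $z^\top H_\mu z\ge\frac\alpha2\|z\|^2$ on $\mathrm{span}\,Z$.*

*Proof.* Note that $\alpha\le1$. For $x\ne0$, split $z=Zx$ as $z_1+z_0+z_-$ along the $k$ leading eigenvectors of $H_\mu$, its other positive eigenvectors, and the rest. By Lemma 2.1, the first group has eigenvalues at least $\alpha$ and the last has eigenvalues in $[-1,0]$. By (6) and the choice of $l$,
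$$\|z_1\|\ge2\Gamma\|x\|/\sqrt\alpha,\qquad\|z_-\|\le\Gamma\|x\| .$$
Hence $z^\top H_\mu z\ge\alpha\|z_1\|^2-\|z_-\|^2\ge\frac34\alpha\|z_1\|^2>0$. If $\mu>\lambda_{k+1}$, then $z_0=0$ and $\|z\|^2\le\frac54\|z_1\|^2$. ∎

### 5.2 Proof of Theorem 2.1

**Cost of the initialization.** Step 1 uses $O(l_0\sqrt\chi)$ block products. Let $a_0$ be the first value of $a$, which is positive almost surely. In pass $j=0,1,\dots$ of step 2 we have $a_0\le a<b\le12a_0$ and $b-a=11a_0(2/3)^j$. The pass is executed only if $(3/2)^j<44/\gamma$, and it uses
$$\xi_j=\frac{b-a}{3\mu'}\ge\frac{11}{36}\Big(\frac23\Big)^j .$$
Thus $\alpha_j\ge1/(144\chi)$, and summing a geometric series gives
$$\sum_j\alpha_j^{-1/2}\le\sqrt{36\gamma\chi/11}\,\sum_j(3/2)^{j/2}=O(\sqrt\chi).$$
The final filter has $\alpha=1/(4\chi)$. The total is $O(\sqrt\chi\log(p\chi/\delta))$ block products.

There are at most $3+\log_{3/2}(44/\gamma)\le13/\gamma\le13\chi$ draws. By Lemma 5.1, all are good with probability at least $1-\delta$. We assume this from now on.

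**The coarse estimate.** By (6), $x\pi(x)\in[\frac12,\frac32]$ on $[1/\chi,1]$. So $\frac12I\preceq P_x\preceq\frac32\chi I$, and the $k$-th singular value $\sigma$ of
$$\tilde T=P_x^{1/2}S_{xy}P_y^{1/2}=(P_xS_x)^{1/2}\,S_x^{-1/2}S_{xy}S_y^{-1/2}\,(P_yS_y)^{1/2}$$
lies in $[\lambda_k/2,\,3\lambda_k/2]$. Since $A=P_x^{1/2}(\tilde T\tilde T^\top)^{l_0}P_x^{1/2}$, the $k$-th largest eigenvalue of $A$ lies in $[\frac12\sigma^{2l_0},\frac32\chi\sigma^{2l_0}]$. For a good draw, $\lambda_{\min}(G^\top AG)$ is within a factor $\Gamma^2$ of that eigenvalue. As $2^{2l_0}\ge4\chi^2\Gamma^2$, we get $\hat\lambda\in[\sigma/2,2\sigma]$. Hence $\lambda_k\in[\hat\lambda/3,4\hat\lambda]$.

**The shift.** Step 2 preserves $\lambda_k\in[a,b]$. If the test succeeds, then $\lambda_k>\mu$ by Lemma 2.1(a). If it fails, then $\lambda_k<\mu'$ by Lemma 5.2. At termination $a\le\lambda_k\le(1+\gamma/4)a$, so the output satisfies
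$$(1-\gamma/2)\lambda_k\le\mu\le(1-\gamma/4)\lambda_k .$$
Lemmas 2.2–2.4 therefore apply. By Lemma 5.2, $Z^0$ is positive and $z^\top Hz\ge\|z\|^2/(8\chi)$ on its span. Since $B\preceq I$, this gives $F(Z^0)\le8k\chi$.

**Contraction.** By Lemma 2.4, each preconditioned problem has condition number at most $6\chi$. The standard conjugate gradient bound gives
$$f_j(d_j)-\min_{\mathcal T}f_j\le T_s\Big(\frac{6\chi+1}{6\chi-1}\Big)^{-2}\Big(f_j(0)-\min_{\mathcal T}f_j\Big).$$
By (6), the Chebyshev value is at least $1+s^2/(3\chi)$. Since $f_j(0)=0$,
$$f_j(d_j)\le\frac{s^2}{s^2+3\chi}\,\min_{\mathcal T}f_j .$$
Sum over $j$ and use (5) and Lemma 2.3. We find that $Z^{t+1}$ is positive and
$$F(Z^{t+1})-F_*\le\Big(1-\frac{s^2}{6(s^2+3\chi)}\Big)(F(Z^t)-F_*).$$
Lemma 2.2 with $\mu\ge\lambda_k/2$ now gives the error bound. For $s=\lceil\sqrt{3\chi}\rceil$ the factor is at most $11/12$, which gives the total count.

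One conjugate gradient step for all columns needs one block multiplication by $H$, one by $B$, and the solves of Lemma 2.4. Normalization and the update need $O(1)$ block products and $O(pk^2)$ operations. Only $O(1)$ matrices of size $p\times k$ are stored at any time. ∎

### 5.3 Proof of Corollary 2.1

Let $\Pi_x,\Pi_y$ be the orthogonal projections onto the spans of $\Phi^{-1}U$ and $\Psi^{-1}V$. Then TCC is the nuclear norm of $\Pi_x\bar\Lambda\Pi_y$. Let $\mathbf e_i$ be the coordinate vectors, and put $\omega_i=(\|\Pi_x\mathbf e_i\|^2+\|\Pi_y\mathbf e_i\|^2)/2$ for $i\le\min(p_1,p_2)$. We have $\omega_i\le1$, $\sum_i\omega_i\le k$ and $\sum_{i\le k}(1-\omega_i)=\mathrm{err}/2$.

The triangle inequality gives $\mathrm{TCC}\le\sum_i\lambda_i\omega_i$. In the other direction,
$$\mathrm{TCC}\ge\sum_{i\le k}(\Pi_x\mathbf e_i)^\top\bar\Lambda\,\Pi_y\mathbf e_i\ge\sum_{i\le k}\big(\lambda_i-\lambda_1\|\mathbf e_i-\Pi_x\mathbf e_i\|-\lambda_1\|\mathbf e_i-\Pi_y\mathbf e_i\|\big).$$
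Together these yield
$$\tfrac12\gamma\lambda_k\,\mathrm{err}\ \le\ \sum_{i\le k}\lambda_i-\mathrm{TCC}\ \le\ \lambda_1\sqrt{2k\,\mathrm{err}} .\tag7$$

The first guess with $\hat\chi\ge\chi$ is less than $4\chi$, and the costs up to that run sum geometrically. With probability at least $1-\delta$, that run has error at most $256k\chi(\lambda_1/\lambda_k)^2(11/12)^t$. Apply the right side of (7) to it and the left side to the kept output. ∎

### 5.4 Proof of Proposition 2.1

Let $\mathcal A$ be the map (1), acting on the stacked matrix $\Xi=(U,V)$. It is smooth near its fixed point $\Xi_*=(\Phi_k\Lambda,\Psi_k\Lambda)$, and $\mathcal A(\Xi Q)=\mathcal A(\Xi)Q$ for orthogonal $Q$. Write its derivative at $\Xi_*$ as $I-\eta\mathcal L$.

Consider a perturbation $\Delta=(\Phi A,\Psi C)$. Subscripts 1 and 2 denote the first $k$ rows and the remaining rows, and $\bar\Lambda_2$ is the lower right block of $\bar\Lambda$. Let $\mathcal P$ be the $\langle\cdot,\cdot\rangle_\Lambda$-orthogonal projection onto $\{\Lambda\Omega:\Omega^\top=-\Omega\}$. Its kernel is the space of symmetric matrices, since $\mathrm{tr}(S\Lambda\Omega\Lambda)=0$ for symmetric $S$.

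The derivative of the polar factor at $\binom\Lambda0$ in the direction $C$ is $\binom{\Omega}{C_2\Lambda^{-1}}$, where $\Omega$ is skew and $C_1-\Omega\Lambda$ is symmetric. Then $C_1-\Lambda\Omega$ is also symmetric, so $\Lambda\Omega=\mathcal PC_1$. Therefore
$$\mathcal L\Delta=\left(S_x\Phi\binom{A_1-\mathcal PC_1}{A_2-\bar\Lambda_2C_2\Lambda^{-1}},\ \ S_y\Psi\binom{C_1-\mathcal PA_1}{C_2-\bar\Lambda_2^\top A_2\Lambda^{-1}}\right).$$
This operator is self-adjoint for $\langle\cdot,\cdot\rangle_\Lambda$, with quadratic form
$$\langle\Delta,\mathcal L\Delta\rangle_\Lambda=\|A\|_\Lambda^2+\|C\|_\Lambda^2-2\langle\mathcal PA_1,\mathcal PC_1\rangle_\Lambda-2\,\mathrm{tr}(A_2^\top\bar\Lambda_2C_2).$$
For $j\le k<i$ we have $\lambda_i\le(1-g_i)\lambda_j$. The form is thus at most $2\|A\|_\Lambda^2+2\|C\|_\Lambda^2\le2\|\Delta\|_\Lambda^2$. On the subspace $\mathcal P(A_1+C_1)=0$, of codimension $k(k-1)/2$, it is at least
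$$\sum_{i,j}g_i\lambda_jA_{ij}^2+\sum_{i,j}g_i\lambda_jC_{ij}^2\ge\|\Delta\|_\Lambda^2/\chi$$
by (2). Also, $\mathcal L$ vanishes on $\mathcal K=\{\Xi_*\Omega:\Omega^\top=-\Omega\}$, which has dimension $k(k-1)/2$. So the eigenvalues of $\mathcal L$ on $\mathcal K^\perp$ lie in $[1/\chi,2]$.

Let $Q$ attain the minimum in $e_t$, and put $\Delta=\Xi^tQ-\Xi_*$. First order optimality gives $\langle\Delta,(\Xi_*+\Delta)\Omega\rangle_\Lambda=0$ for all skew $\Omega$. The component of $\Delta$ in $\mathcal K$ is therefore $O(e_t)$, and
$$\sqrt{e_{t+1}}\le\|\mathcal A(\Xi_*+\Delta)-\Xi_*\|_\Lambda\le(1-\eta/\chi)\sqrt{e_t}+O(e_t).$$
For small $e_t$ this is at most $\sqrt{(1-\eta/\chi)e_t}$. The claim follows by induction. ∎

### 5.5 Proof of Proposition 2.2

For small $\tau\ge0$ and $\lambda\in(0,1)$, set
$$S_x=S_y=S=\mathrm{diag}(1,1-\tau),\quad\phi=\frac{(1,1)^\top}{\sqrt{2-\tau}},\quad c=S\phi,\quad S_{xy}=\lambda cc^\top .$$
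The joint covariance is positive definite, $\phi_1=\psi_1=\phi$, $\lambda_1=\lambda$ and $\lambda_2=0$. With $f(u)=c^\top u/\|u\|_x$, iteration (1) is the odd map
$$\mathcal A(u,v)=\big((I-\eta S)u+\eta\lambda f(v)c,\ (I-\eta S)v+\eta\lambda f(u)c\big).$$
Let $x=(2I-\eta S)^{-1}c$, so that $f(x)>0$, and let $z_\tau=\eta\lambda f(x)\,(x,-x)$. Substitution gives $\mathcal A(z_\tau)=-z_\tau$, so $\{\pm z_\tau\}$ is an orbit of period two. Its correlation is $-\lambda f(x)^2<0$. For $\tau>0$, the vector $x$ is not parallel to $\phi$.

At $\tau=0$, the gradient of $f$ vanishes on nonzero multiples of $\phi$, so the Jacobian of $\mathcal A$ at $z_0$ is $(1-\eta)I$. By continuity, there is a radius $r>0$ such that, for all small $\tau$, the map $-\mathcal A$ contracts the balls of radius $r$ around $\pm z_\tau$ to their centers.

Now take $\tau=0$ and start at $(\phi,-\phi)$. The iterates are $a_t(\phi,-\phi)$, with $a_0=1$ and $a_{t+1}=(1-\eta)a_t-\eta\lambda\,\mathrm{sign}(a_t)$. For each $t$ and each history of signs, at most one $\lambda$ gives $a_t=0$. Choose $\lambda$ outside this countable set. The map $|a|\mapsto|(1-\eta)|a|-\eta\lambda|$ is a contraction with fixed point $\eta\lambda/(2-\eta)$. So after finitely many steps the iterate is within $r/2$ of $\pm z_0$.

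By continuity, for small $\tau>0$, every start in a neighborhood of $(\phi,-\phi)$ enters one of the two balls. A normalized Gaussian start lies in that neighborhood with positive probability. ∎

### 5.6 Proof of Theorem 3.1

**The cited results.** Let $\zeta\in(0,1/2]$, and let $\theta>1$ satisfy $\beta:=\theta+1/\theta=2/(1-\zeta)$. Let $K=W+\theta QQ^\top$, where $W$ is an $m\times m$ GOE matrix with off-diagonal variance $1/m$, and $Q$ is an independent uniformly random orthonormal $m\times k$ matrix. Write $\nu_1\ge\dots\ge\nu_m$ for the eigenvalues of $K$, and define the event
$$\mathcal G(\tau)=\big\{\|W\|+(1-\tau)(\beta-2)\le\nu_k,\ \ \nu_1\le(1+\tau)\beta\big\}.$$
The following hold once $m$ exceeds a fixed polynomial in $k$ and $1/\zeta$.

1. $\Pr\,\mathcal G(\zeta/10)\ge0.95$ (Simchowitz et al., 2018, Proposition 2.1).
2. For universal $c_1,c_2>0$, consider any randomized adaptive algorithm making at most $c_1k\zeta^{-1/2}\log m$ products with $K$. Conditionally on $\mathcal G(1/2)$, it outputs an orthonormal $\hat V\in\mathbb R^{m\times k}$ with
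$$\mathrm{tr}\big(\hat V^\top(K^2)^{1/2}\hat V\big)\ge(1-\zeta/12)\sum_{i\le k}\nu_i\tag8$$
with probability at most $\exp(-m^{c_2})$ (their Main Theorem and Theorem 2.2).
3. $\big|\|W\|-2\big|\le\zeta/10$ with probability at least $0.95$ (Ledoux and Rider, 2010).

Condition on the events in 1 and 3. Since $2+2\zeta\le\beta\le2+4\zeta$, these events and Weyl's inequalities give
$$2+\tfrac32\zeta\le\nu_k\le\nu_1\le2+5\zeta,\qquad|\nu_i|\le2+\tfrac12\zeta\quad(i>k).\tag9$$
The conditioning event has probability at least $0.9$ and lies in $\mathcal G(1/2)$. So, for $m$ large, an algorithm as in 2 achieves (8) with conditional probability below $1/4$.

**The instance.** Take $m=p_1=p_2$ and $\zeta=48\gamma/\kappa\le1/2$, and set
$$S_x=\frac1\kappa I+\frac{(2+5\zeta)I-K}{16},\qquad S_y=I,\qquad S_{xy}=\kappa^{-1/2}I .$$
By (9), $\kappa^{-1}I\preceq S_x\preceq I$. Since $S_x\succeq S_{xy}S_{yx}$, these are the covariance matrices of some data set. Each product with one of them costs at most one product with $K$.

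The vectors $\psi_i$ are the eigenvectors of $K$, and $\lambda_i^{-2}=1+\kappa(2+5\zeta-\nu_i)/16$. By (9),
$$1\le\lambda_1^{-2}\le\lambda_k^{-2}\le1+10.5\gamma,\qquad\lambda_{k+1}^{-2}\ge1+13.5\gamma .$$
Hence $\lambda_1\le2\lambda_k$ and $\lambda_{k+1}^2/\lambda_k^2\le1-2\gamma\le(1-\gamma)^2$. The instance belongs to the class in the theorem.

**The reduction.** Suppose the CCA algorithm returns $\mathrm{err}(U,V)\le1/2$. Then $\mathrm{span}\,V$ is the graph of a linear map of norm at most one over the top $k$ eigenspace of $K$. Multiply $V$ by $T_l(K/(2+\zeta/2))$. By (9), the norm of this map drops to at most $1/T_l(1+\zeta/3)$. By (6), its square is at most $\zeta/12$ for some $l=O(\zeta^{-1/2}\log(1/\zeta))$.

Each $\psi_i$ with $i\le k$ is then within squared distance $\zeta/12$ of the new span, so an orthonormal basis of that span satisfies (8). For $C$ large enough, the $kl$ extra products number at most $\frac12c_1k\zeta^{-1/2}\log m$. The combined procedure succeeds with probability at least $1/2$. The CCA algorithm must therefore use at least $\frac12c_1k\zeta^{-1/2}\log m\ge c\,k\sqrt{\kappa/\gamma}\,\log p$ products. ∎
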